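# Stability of the Projected Surface Gradient in Learned Finite Element Regularization for Electrocardiographic Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned space–time regularizer of Haas et al. for electrocardiographic imaging is evaluated at mesh nodes, after the surface gradient has been projected onto continuous piecewise affine fields. We ask on which meshes this projection still controls the gradient. For quasi-uniform triangulations of a closed surface, the answer is combinatorial up to arbitrarily small vertex displacements. Uniform control can be achieved if and only if the meshes contain no arbitrarily large patches in which some set of vertices meets every triangle exactly once. On the resulting meshes, the computed reconstructions of the convex model converge strongly in the energy space. On all quasi-uniform meshes of a curve and on all uniformly refined surface meshes, denoising reconstructions can diverge in that space. The proof rests on a rank theorem for skew-symmetric matrices supported on plane graphs. It also characterizes the periodic meshes on which the unstabilized $P_1$–$P_1$ Stokes pair can be made inf-sup stable by moving vertices.

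## 1 Introduction

Electrocardiographic imaging (ECGI) recovers the potential on the heart surface from electrodes on the torso. The data determine few spatial features, so the regularizer has to control all fine scales. Its discretization must retain this control as the mesh is refined.

Haas et al. [12] recently adapted the multivariate Fields-of-Experts prior of [5] to finite elements on the epicardium. To evaluate its potentials at the nodes, they replace the elementwise gradient $\nabla_h u$ by its $L^2$-projection $\mathcal D_hu$ onto continuous piecewise affine fields. Their convergence theory concerns an energy that keeps $\nabla_hu$ in a quadratic term, and this term supplies the compactness of minimizers. The energy that is trained and minimized contains only $\mathcal D_hu$ [12, Sections 3.5 and 5.1]. This raises the question of when

$$\|\nabla_hu\|_{L^2}\le C\,\|\mathcal D_hu\|_{L^2}\tag{1}$$

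holds for all piecewise affine $u$, with $C$ independent of $h$. The subsequent ECGI models [13, 15] use other spatial operators.

In flat domains, (1) is closely tied to the inf-sup condition for the equal-order $P_1$–$P_1$ Stokes pair. This pair is a textbook example of instability, because structured grids carry functions with zero mean on every triangle [7, Chapter 53]. One standard remedy penalizes the part of the gradient that the projection discards [4]. For the related $P_1$–$P_0$ pair, positive results are known on special macroelement meshes [16, 19]. The closest result on general meshes that we know is due to Guillén-González and Rodríguez-Galván [11]. They enrich one velocity component by bubbles and prove stability under a geometric condition, which can be enforced by slightly modifying the mesh. We know of no earlier characterization for the pair without enrichment.

Our main result (Theorem 1) identifies the only obstruction to (1) that survives small displacements of the vertices. Call a patch of triangles *stellated* if some set of vertices meets each of its triangles exactly once. If the stellated patches of a mesh family have bounded combinatorial radius, then (1) holds after suitable displacements of size $\varepsilon h$, for any $\varepsilon>0$. Otherwise it fails for every quasi-uniform placement of the vertices. The condition holds, for example, if every vertex is within a bounded number of steps of two adjacent vertices of odd degree. Theorems 2 and 3 give the consequences for the computed reconstructions.

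The proof encodes a spurious mode as a skew-symmetric equilibrium stress, the kind of object that underlies Kalai's hyperconnectivity [14]. The generic dimension of the space of these stresses on a triangulated disc follows from the theorem of Billera and Whiteley on $C^1$ splines [1, 18]. That dimension grows with the perimeter, so it gives no local estimate. We prove instead that the nonzero interior rows of *every* such stress matrix are linearly independent. A count then shows that the support of a spurious mode would grow exponentially with the radius, which is impossible on a quasi-uniform mesh. Ranks of stress matrices at generic configurations are a familiar tool in rigidity theory [9, 10]. We pass from generic to uniform estimates with the Lovász local lemma [6], which was applied to mesh perturbation in [2].

Sections 2 and 3 introduce the model and its discretization. Section 4 proves the characterization, and Section 5 treats the convergence of minimizers.

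## 2 Methods

We recall the model of [12]. Let $\Gamma_H\subset\mathbb R^d$, $d\in\{2,3\}$, be a closed connected $C^2$ hypersurface, let $\mathbb T$ be a bounded time interval, and set $\mathcal V=L^2(\mathbb T;H^1(\Gamma_H))$. Reconstructions minimize $\mathcal J=\mathcal G(\cdot,z)+\mathcal R_\theta$ over $\mathcal V$. The convex quadratic data term $\mathcal G$ is either the electrode misfit of [12, Section 2.2] or the denoising term $\frac12\|u-z\|_{L^2}^2$ used for training. The regularizer is

$$\mathcal R_\theta(u)=\lambda_\theta\sum_{l=1}^{N_C}\int_{\Gamma_H\times\mathbb T}\phi_l(L_l[u]),\qquad L_l[u]=(\epsilon_\theta u,\ \nabla_{\Gamma_H}u,\ k_l*_{\mathbb T}u),$$

where $\lambda_\theta,\epsilon_\theta>0$ and $k_l*_{\mathbb T}u$ is the temporal cross-correlation with an integrable kernel. With $M_\mu$ the Moreau envelope of the $\ell^\infty$-norm, the potentials are

$$\phi_l(\mathbf y)=\mu_l\big(M_{\mu_l}(\mathbf y)-M_{\eta_l\mu_l}(\mathbf Q_l\mathbf y)\big)+\frac{\epsilon_\omega}2\Big(|\mathbf y|^2-\frac{|\mathbf Q_l\mathbf y|^2}{\eta_l}\Big).$$

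Here $\mu_l,\epsilon_\omega>0$, $\|\mathbf Q_l\|_\infty\le1$ and $\eta_l>\|\mathbf Q_l\|_2^2$. The *convex model* is the case $\mathbf Q_l=0$. The first term is nonnegative, vanishes at the origin and has a Lipschitz gradient [5, Theorem 1]. Hence $c|\mathbf y|^2\le\phi_l(\mathbf y)\le C|\mathbf y|^2$.

## 3 Finite Element Discretization

### 3.1 Meshes

A *mesh family* is a sequence of conforming simplicial meshes $\mathcal T_h$, $h\to0$, with vertices $\mathbf x_i\in\Gamma_H$, which the closest point projection maps homeomorphically onto $\Gamma_H$. We always assume quasi-uniformity: for some $\kappa>0$, all elements have diameter at most $h/\kappa$ and inradius at least $\kappa h$.

Statements about a family refer to sufficiently small $h$. The constants $c,C$ and those implied by $\simeq$ are independent of $h$. We identify discrete functions with their lifts to $\Gamma_H$ and write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and products. The *star* of a vertex consists of the elements containing it.

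We use the following standard property of mesh families. There is $r_0>0$ such that, for $h\le r\le r_0$ and every vertex $o$, the elements meeting the ball $B(\mathbf x_o,r)$ are tilted by $O(r)$ against the tangent space at $\mathbf x_o$. The orthogonal projection $\pi_o$ onto this space maps them one-to-one onto a flat mesh covering the ball of radius $r/2$.

A *red refinement* of a surface mesh family splits every triangle into four at the edge midpoints and projects these to $\Gamma_H$, which moves them by $O(h^2)$.

### 3.2 Energy Functionals

Let $\mathcal V_h$ be the tensor product of the continuous piecewise affine space $P_1(\mathcal T_h)$ with its analogue on a uniform time grid of step $O(h)$. Let $\mathcal D_h=\mathcal P_h^{\rm sp}\nabla_h$, where $\mathcal P_h^{\rm sp}$ is the $L^2$-projection onto $P_1(\mathcal T_h)^d$. The computed energy of [12, Section 3.5] is $\mathbf J_h=\mathcal G_h(\cdot,z_h)+\mathbf R_{\theta,h}$, with the discrete data term $\mathcal G_h$ and

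$$\mathbf R_{\theta,h}(u)=\lambda_\theta\sum_l\int_{\mathcal T_h\times\mathbb T}\mathcal I_h\phi_l(\widetilde L_{h,l}[u]),\qquad \widetilde L_{h,l}[u]=\big(\epsilon_\theta u,\ \mathcal D_hu,\ \mathcal P_h^{\rm temp}(k_{h,l}*_{\mathbb T}u)\big).$$

Here $\mathcal I_h$ and $\mathcal P^{\rm temp}_h$ denote nodal interpolation in space–time and in time. The piecewise affine kernels $k_{h,l}$ converge to $k_l$ in $L^1$.

The last component of $\widetilde L_{h,l}$ is uniformly bounded on $\mathcal V_h$ in the $L^2$ norm [12, Section 3.4]. Since lumped and exact $L^2$ norms are equivalent on $\mathcal V_h$, the bounds on $\phi_l$ give

$$\mathbf R_{\theta,h}(u)\simeq\|u\|^2+\|\mathcal D_hu\|^2\qquad\text{for }u\in\mathcal V_h.\tag{2}$$

**Definition 1 (Stability).** A mesh family is *stable* if (1) holds for all $u\in P_1(\mathcal T_h)$.

### 3.3 Projected Gradient

For $u\in P_1(\mathcal T_h)$ with nodal values $u_i$, set

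$$\mathbf g_i(u)=\sum_{T\ni i}|T|\,\nabla_hu|_T,\qquad \operatorname{osc}_i(u)=\max_{j\sim i}|u_j-u_i|.$$

The vector $\mathbf g_i(u)/d$ is the integral of $\nabla_hu$ against the $i$-th hat function. The eigenvalues of the mass matrix are of order $h^{d-1}$, and therefore

$$\|\mathcal D_hu\|^2\simeq h^{1-d}\sum_i|\mathbf g_i(u)|^2,\qquad\|\nabla_hu\|^2\simeq h^{d-3}\sum_i\operatorname{osc}_i(u)^2.\tag{3}$$

On an oriented triangulation, let $s_T(u)=\sum_{i\in T}u_i$ be the *triangle sum*. If $T$ and $T'$ lie to the left and right of the edge from $i$ to $j$, define $a_{ij}(u)=s_T(u)-s_{T'}(u)$. This is the difference of the values at the two vertices opposite the edge. It does not depend on the vertex positions, and

$$a_{ij}(u)=-a_{ji}(u),\qquad\sum_{j\sim i}a_{ij}(u)=0.\tag{4}$$

For positions $\mathbf x=(\mathbf x_j)$ in the plane or in space, put $\mathbf b_i(\mathbf x,u)=\sum_{j\sim i}a_{ij}(u)\,\mathbf x_j$.

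Now let $d=3$. On a positively oriented triangle $T=ijk$ with normal $\mathbf n_T$,

$$2|T|\,\nabla_hu|_T=\mathbf n_T\times\big[u_i(\mathbf x_k-\mathbf x_j)+u_j(\mathbf x_i-\mathbf x_k)+u_k(\mathbf x_j-\mathbf x_i)\big].$$

The bracket is $O(h\operatorname{osc}_i(u))$, and its sum over the star of $i$ is $\mathbf b_i(\mathbf x,u)$. If $\mathbf n$ is the normal of $\Gamma_H$ at any point within distance $O(h)$ of $\mathbf x_i$, it follows that

$$\mathbf g_i(u)=\tfrac12\,\mathbf n\times\mathbf b_i(\mathbf x,u)+O\big(h^2\operatorname{osc}_i(u)\big).\tag{5}$$

### 3.4 Stellated Patches

**Definition 2 (Stellation).** A set of triangles is *stellated* if there is a set of vertices, called *centres*, containing exactly one vertex of each triangle. The *$R$-patch* of a vertex is the union of the stars of all vertices at graph distance at most $R$ from it. A mesh family is *nowhere stellated* if there is an $R\in\mathbb N$, independent of $h$, such that no $R$-patch is stellated.

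Three-colourable meshes are stellated, and so are criss-cross, Alfeld and Powell–Sabin meshes. We call an edge *odd* if both its ends have odd degree.

**Lemma 1.**

(a) Let $u$ have a constant triangle sum on a set of triangles that is connected through edges. Then all these triangles carry the same unordered triple of values. If the set is not stellated, $u$ is constant on it.

(b) A set of triangles containing the stars of both ends of an odd edge is not stellated.

*Proof.* (a) The two vertices opposite a common edge carry the same value, which proves the first claim. In a nonconstant triple some value occurs exactly once, and the vertices with this value form a set of centres.

(b) The neighbours of a vertex that is not a centre alternate between centres and non-centres, so its degree is even. Both ends of an odd edge would thus be centres of the same triangle. ∎

## 4 Stability

We first construct the unstable modes. We then show that generic planar meshes without stellated patches have none, and transfer this result to surfaces.

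### 4.1 Oscillating Modes

**Lemma 2.** Let $r=r(h)\le r_0$ satisfy $h/r\to0$, and let $o$ be a vertex of $\mathcal T_h$. Assume one of the following:

(a) $d=2$;

(b) $d=3$ and the family is a red refinement;

(c) $d=3$ and the triangles meeting $B(\mathbf x_o,r)$ form a stellated set.

Then there is $\zeta_h\in P_1(\mathcal T_h)$ with $\|\zeta_h\|=1$ and $\|\zeta_h\|_\infty\le Cr^{(1-d)/2}$ such that

$$\|\mathcal D_h\zeta_h\|\le\frac Cr,\qquad|(\zeta_h,v)|\le Ch\Big(\|\nabla_hv\|+\frac{\|v\|}r\Big)\quad\text{for all }v\in P_1(\mathcal T_h).\tag{6}$$

In particular, $\|\nabla_h\zeta_h\|\ge c/h$.

*Proof.* We choose $\chi\in P_1(\mathcal T_h)$ with nodal values in $\{0,1\}$ and two properties in the ball. First, $|\mathbf g_i(\chi)|\le Ch^{d-1}$. Second, $\chi$ has mean $\bar\chi+O(h)$ on every macroelement, for a fixed $\bar\chi\in(0,1)$. A macroelement is a single element in cases (a) and (c), and consists of the four children of a coarse triangle in case (b).

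In case (a), let $\chi$ alternate between $0$ and $1$ along the arc. Then $\bar\chi=1/2$, and $\mathbf g_i(\chi)$ is the difference of two consecutive unit tangents, which is $O(h)$.

In case (b), let $\chi$ be the indicator of the coarse vertices, so that $\bar\chi=1/4$. At a coarse vertex all $a_{ij}(\chi)$ vanish. At the midpoint of a coarse edge $pq$ with opposite vertices $j$ and $k$, we have

$$\pm\mathbf b_i(\mathbf x,\chi)=(\mathbf x_{pj}-\mathbf x_{pk})-(\mathbf x_{qj}-\mathbf x_{qk})=O(h^2),$$

where $\mathbf x_{pj}$ denotes the projected midpoint of $pj$. The bound on $\mathbf g_i(\chi)$ follows from (5).

In case (c), let $\chi$ be the indicator of the centres. Then $\bar\chi=1/3$, all $a_{ij}(\chi)$ vanish, and (5) applies again.

Take a cutoff $0\le\psi\le1$ with Lipschitz constant $4/r$ that equals $1$ on $B(\mathbf x_o,r/4)$ and vanishes outside $B(\mathbf x_o,r/2)$. Let $\zeta$ be the nodal interpolant of $\psi(\chi-\bar\chi)$. Then $\|\zeta\|^2\simeq r^{d-1}$. On every star and every macroelement, $\zeta$ differs by $O(h/r)$ from a bounded multiple of $\chi-\bar\chi$.

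Hence $|\mathbf g_i(\zeta)|\le Ch^{d-1}/r$, and (3) gives $\|\mathcal D_h\zeta\|\le C\|\zeta\|/r$. Moreover, the means of $\zeta$ on macroelements are $O(h/r)$. Splitting $v$ into its macroelement means and a remainder, and using the Poincaré inequality for the latter, yields

$$|(\zeta,v)|\le Ch\|\zeta\|\big(\|\nabla_hv\|+\|v\|/r\big).$$

We set $\zeta_h=\zeta/\|\zeta\|$. The last claim follows from (6) with $v=\zeta_h$. ∎

### 4.2 Skew-Symmetric Matrices on Plane Graphs

We begin with a variant of Euler's inequality. All graphs are finite and simple, and $H[W]$ denotes the subgraph induced by $W$. Every edge of a plane graph has two *sides*, each belonging to one face.

**Lemma 3.** Let $H$ be a plane graph with at least two edges and vertex set $W\sqcup N$. Suppose that no edge joins two vertices of $N$ and that $N$ lies in a single face of $H[W]$. If $H[W]$ has $k$ components, then $H$ has at most $3|W|+2|N|-k-4$ edges.

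*Proof.* Let $e_0$ be the number of edges of $H[W]$ and $e_1$ the number of other edges. Apart from the distinguished face, $H[W]$ has $f_0=e_0-|W|+k$ faces, and these are also faces of $H$. By Euler's formula, $H$ has $f_1\ge e_1-|N|+2-k$ further faces.

Give weight $1$ to the sides of edges of $H[W]$ and weight $1/2$ to all other sides. The first $f_0$ faces have weight at least $3$. Any other face has at least four sides or is bounded by a triangle, and every triangle contains an edge of $H[W]$. Such a face therefore has weight at least $2$. Thus $2e_0+e_1\ge3f_0+2f_1$, which gives the claim. ∎

Points $\boldsymbol\xi_j\in\mathbb R^2$ are *generic* if their coordinates are algebraically independent over $\mathbb Q$. Let $G$ be a plane straight-line graph with generic vertices $(\boldsymbol\xi_j)_{j\in V}$, none of them isolated. Let $A=(a_{ij})$ be a real skew-symmetric matrix whose nonzero entries correspond exactly to the edges of $G$, and denote its rows by $A_i$. A vertex $i$ is *balanced* if

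$$\sum_ja_{ij}=0\qquad\text{and}\qquad\sum_ja_{ij}\boldsymbol\xi_j=0.$$

The row of a balanced vertex is an affine dependence. No three vertices are collinear, so a nonzero affine dependence has at least four nonzero entries.

For $W\subset V$ we use the following notation:

- $G_W$ is the graph formed by the edges with an end in $W$, and $e(W)$ is their number;
- $\partial W$ is the set of vertices of $G_W$ outside $W$;
- $\operatorname{comp}(W)$ is the number of components of $G[W]$;
- $\mathcal O(W)$ is the unbounded face of $G_W$;
- the *hull* $\widehat W$ consists of $W$ and all vertices outside the closure of $\mathcal O(W)$.

The hull is monotone in $W$ and lies in the convex hull of $G_W$. Edges at the added vertices do not meet $\mathcal O(W)$. Hence $\mathcal O(\widehat W)=\mathcal O(W)$, and $\widehat W$ is its own hull.

**Proposition 1 (Independence of rows).** If all vertices of $\widehat J$ are balanced, then the rows $A_i$, $i\in J$, are linearly independent.

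*Proof.* Suppose not. Let $I$ be a smallest set of balanced vertices that equals its hull and has dependent rows. Choose a minimal dependent subset $U\subset I$ and a relation $\sum_{i\in U}p_iA_i=0$, so that all $p_i\ne0$. Set

$$\sigma=|\partial U|-\operatorname{comp}(U).$$

We will show that $|\partial I|\le\sigma\le|\partial I|-2$.

*Step 1: consequences of minimality.* Since $\widehat U\subset I$, we have $\widehat U=I$ and $\mathcal O(I)=\mathcal O(U)$. The vertices of $\partial I$ lie on the boundary of this face, hence on $G_U$. Thus $\partial I\subset\partial U$.

This boundary contains an edge of $G_U$ and therefore a vertex $v\in U$. The set $I\setminus\{v\}$ equals its hull, so its rows are independent. Consequently, for $U\subset W\subset I$, the rows indexed by $W$ have rank exactly $|W|-1$.

*Step 2: a lower bound on the number of edges.* We claim that

$$e(W)\ge3|W|+\sigma+\operatorname{comp}(W)-2\qquad\text{for }U\subset W\subset I.\tag{7}$$

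Choose one real number $\nu_j$ for each $j\in V$ and one for each component of $G[W]$, all algebraically independent over $\mathbb Q(\boldsymbol\xi,A)$. Write $\alpha_i$ for the number attached to the component of $i\in W$, and define

$$X_j=\nu_j(1,\boldsymbol\xi_j)\in\mathbb R^3,\qquad a'_{ij}=\frac{\alpha_ia_{ij}}{\nu_i\nu_j}\quad(i\in W,\ j\in V).$$

The matrix $A'$ has rank $|W|-1$, is skew-symmetric on $W\times W$, and satisfies $A'X=0$. Its rows satisfy a relation $p'$ with support $U$, which we normalize to have one entry equal to $1$.

The field $\mathbb Q(p',A',X)$ has transcendence degree at least $3|V|+\operatorname{comp}(W)$. Indeed, the entries of $X$, together with one nonzero entry of $A'$ for each component, are algebraically independent.

For an upper bound, we adjoin $p'$, $A'$ and $X$ in this order. The vector $p'$ contributes at most $|U|-1$. Up to sign, $A'$ has $e(W)$ nonzero entries, and they satisfy the linear equations

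$$\sum_{i\in U}p'_ia'_{ij}=0,\qquad j\in U\cup\partial U.$$

In the variables $p_i'p_j'a'_{ij}$, the equations for $j\in U$ are given by the oriented incidence matrix of $G[U]$, which has rank $|U|-\operatorname{comp}(U)$. The equations for $j\in\partial U$ involve disjoint nonempty sets of other edges. The total rank is thus $|U|+\sigma$, and $A'$ contributes at most $e(W)-|U|-\sigma$. Finally, $A'X=0$ shows that $X$ contributes at most $3(|V|-|W|+1)$. Comparing the two bounds proves (7).

*Step 3: an upper bound on the number of edges.* Suppose in addition that $\partial W$ lies in the unbounded face of $G[W]$. Place a new vertex in $\mathcal O(I)$ and join it, inside that face, to every vertex of $\partial I\subset\partial W$. Apply Lemma 3 to $G_W$ with this vertex added to $W$ and with $N=\partial W$. We obtain

$$e(W)+|\partial I|\le3|W|+2|\partial W|-\operatorname{comp}(W)-2.$$

Together with (7), this gives

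$$\sigma+|\partial I|\le2\big(|\partial W|-\operatorname{comp}(W)\big).\tag{8}$$

The choice $W=I$ is allowed and yields $\sigma\le|\partial I|-2$.

*Step 4: a second choice of $W$.* Let $W$ consist of $U$ and all vertices in bounded faces of $G[U]$. Then $W\subset I$ and $\partial W=\partial U\setminus W$. The graphs $G[W]$ and $G[U]$ have the same unbounded face, so (8) applies.

Call a component of $G[U]$ *enclosed* if it lies inside a cycle of another component, and let $k$ be the number of enclosed components. The remaining components, with their bounded faces filled in, are disjoint compact sets covering $G[W]$. Hence $\operatorname{comp}(W)\ge\operatorname{comp}(U)-k$.

For an enclosed component $U'$, the vector $\sum_{i\in U'}p_iA_i$ is nonzero by minimality of $U$. Its entries on $U$ vanish, because no edge joins $U'$ to $U\setminus U'$. It is therefore an affine dependence supported on $\partial U'$, so $|\partial U'|\ge4$. Moreover, $\partial U'\subset\partial U\cap W$.

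Contracting the enclosed components produces a simple planar bipartite graph between these components and $\partial U\cap W$, with at least $4k$ edges. Such a graph has at most twice as many edges as vertices, so $k\le|\partial U\cap W|$. It follows that $|\partial W|-\operatorname{comp}(W)\le\sigma$. Now (8) gives $|\partial I|\le\sigma$, contradicting Step 3. ∎

### 4.3 Generic Planar Meshes

We now turn the rank statement into a local uniqueness result. Here $B_r$ denotes the closed disc of radius $r$ about a vertex $o$.

**Proposition 2 (Local uniqueness).** For all $\varrho>0$ and $R\in\mathbb N$ there is $\Lambda\in\mathbb N$ with the following property. Consider a finite planar triangulation with generic vertices $\boldsymbol\xi$ whose triangles have diameter at most $1$ and inradius at least $\varrho$. Assume that it contains $B_\Lambda$ in its interior and that no $R$-patch contained in $B_\Lambda$ is stellated. If $\mathbf b_i(\boldsymbol\xi,u)=0$ at all vertices in $B_\Lambda$, then $u$ is constant on the star of $o$.

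*Proof.* Vertex degrees are bounded by some $\Delta=\Delta(\varrho)$. Let $G$ be formed by the edges that have an end in $B_\Lambda$ and satisfy $a_{ij}(u)\ne0$, and let $A$ be the matrix of these numbers. By (4), all vertices of $G$ in $B_\Lambda$ are balanced. In particular, they have degree at least four in $G$. Let $n(r)$ be the number of vertices of $G$ in $B_r$. We prove

$$n(r)\le C_0\big(n(r+1)-n(r)\big)\qquad\text{for }r\le\Lambda-1,\tag{9}$$

with $C_0$ depending only on $\varrho$ and $R$.

Fix $r$ with $n=n(r)>0$, and let $J$ be the set of these $n$ vertices. Put $e=e(J)$ and $\beta=|\partial J|$, so that $\beta\le n(r+1)-n(r)$. Since $\widehat J\subset B_\Lambda$, the rows indexed by $J$ are independent by Proposition 1.

*Step 1: a dimension bound.* Let $\mathcal L$ be the space of nodal vectors $w$ with $a_{ij}(w)=0$ on all edges that have an end in $B_\Lambda$ and do not belong to $G$. Let $D$ be the dimension of the image of $\mathcal L$ under $w\mapsto(a_{ij}(w))_{ij\in G_J}$.

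This image is defined over $\mathbb Q$, and $u\in\mathcal L$. Hence the rows $A_i$, $i\in J$, generate a field of transcendence degree at most $D$. Over this field, the coordinates of $\boldsymbol\xi$ satisfy $2n$ independent linear equations. Since they are algebraically independent over $\mathbb Q$,

$$D\ge2n.\tag{10}$$

*Step 2: most faces are triangles.* A *cell* is a face of $G_J$ that is an open triangle with all three corners in $J$. It may consist of several mesh triangles. Let $m$ be the number of cells and $\gamma$ the number of edge sides that do not belong to a cell, so that $2e=3m+\gamma$.

Every other bounded face has at least four sides or has a corner in $\partial J$. Euler's formula therefore gives $e\le n+\beta+m+\gamma/4+\Delta\beta$. Eliminating $m$, we obtain

$$e\le3n-\gamma/4+3(\Delta+1)\beta.$$

Every component of $G_J$ meets $\partial J$, since otherwise its rows would add up to zero by (4). The $n$ relations $\sum_ja_{ij}(w)=0$, $i\in J$, are thus independent as conditions on the edge values, and $D\le e-n$. With (10), this yields

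$$\gamma\le12(\Delta+1)\beta.\tag{11}$$

*Step 3: two kinds of cells.* A cell lies in $B_r$, so it contains no edge of $G$. Each $w\in\mathcal L$ therefore has a single triangle sum on it. Call a cell *free* if its mesh triangles are stellated by a set of centres that contains none of its corners. Call it *tied* otherwise.

On a tied cell, the triangle sum of $w\in\mathcal L$ is a linear function of the three corner values. Indeed, suppose that $w$ vanishes at the corners and has triangle sum $s\neq0$. The sides of the cell are mesh edges, so by Lemma 1(a) all its triangles carry the triple $(0,0,s)$. The vertices with value $s$ then show that the cell is free.

On a free cell, the three corner values of $w\in\mathcal L$ agree. Indeed, two vertices opposite an inner edge have the same value, and either both or neither are centres. Hence the two non-centres carry the same unordered pair of values in every triangle of the cell. The three sides join non-centres and form an odd cycle, so the two values in this pair coincide.

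*Step 4: most cells are free.* Let $t$ be the number of tied cells. Call a vertex of $J$ *exposed* if it lies on a face that is not a cell. There are at most $2\gamma$ exposed vertices. Partition $J$ into the classes generated by identifying the three corners of each free cell. Every $w\in\mathcal L$ is constant on each class.

Consider a class without exposed vertices. We claim that it contains at least four corners of tied cells, counted with multiplicity. If the class is a single vertex, there are at least four cells at that vertex, and all are tied. Otherwise its convex hull has at least three extreme points. At each of them the free cells lie in the convex hull and fill an angle less than $\pi$. The remaining angle requires at least two tied cells, which proves the claim.

There are consequently at most $2\gamma+3t/4$ classes. The vector $(a_{ij}(w))_{ij\in G_J}$ is determined linearly by the values of $w$ on the classes, its triangle sums on the free cells, and the entries on the at most $\gamma$ edges that do not lie between two cells. Summing the angles of all cells gives $m\le2n$. Hence

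$$2n\le D\le\big(2\gamma+\tfrac34t\big)+(m-t)+\gamma\le2n+3\gamma-\tfrac14t,$$

and $t\le12\gamma$. Call a vertex *defective* if it is exposed or a corner of a tied cell. There are at most $2\gamma+3t\le38\gamma$ defective vertices.

*Step 5: every vertex is close to a defective one.* Suppose that no defective vertex lies within distance $R$ of $v\in J$ in the graph $G_J$. All $G_J$-neighbours of a non-exposed vertex of $J$ belong to $J$. Thus all vertices within $G_J$-distance $R$ of $v$ belong to $J$ and are surrounded by free cells.

We claim that a vertex at distance at most $k\le R$ from $v$ in the mesh is of one of two types. Either it has $G_J$-distance at most $k$ from $v$, or it lies inside a cell with a corner at $G_J$-distance at most $k-1$. This follows by induction on $k$. A mesh edge at a vertex of the first type is an edge of $G_J$ or ends inside an adjacent cell. A mesh edge at a vertex inside a cell ends inside that cell or at one of its corners.

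The $R$-patch of $v$ is therefore covered by closed free cells and lies in $B_r$. The centres of these cells lie in their interiors, so together they stellate the patch. This contradicts the hypothesis. Thus $n\le38\gamma(\Delta+1)^R$, and (11) proves (9).

*Step 6: conclusion.* Let $\Lambda\ge R+1$, and suppose that $u$ is not constant on the star of $o$. By Lemma 1(a), its triangle sum is not constant on the $R$-patch of $o$, so $n(R)\ge1$. From (9) and a comparison of areas we get

$$(1+1/C_0)^{\Lambda-R}\le n(\Lambda)\le3(\Lambda+1)^2/\varrho^2.$$

This is false for sufficiently large $\Lambda=\Lambda(\varrho,R)$. ∎

### 4.4 Surface Meshes

We can now prove the characterization.

**Theorem 1 (Stable meshes).** For $d=3$ and a mesh family $(\mathcal T_h)_h$, the following are equivalent.

1. The family is nowhere stellated.
2. For every $\varepsilon>0$, the vertices can be moved on $\Gamma_H$ by at most $\varepsilon h$ so that the resulting mesh family is stable.
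3. On some mesh family with the same connectivity, $\mathbf R_{\theta,h}(u)\ge c\|u\|_{\mathcal V}^2$ for all $u\in\mathcal V_h$.

*Proof.* $(2\Rightarrow3)$ This follows from the norm equivalence (2).

$(3\Rightarrow1)$ Suppose that, along a subsequence, there are stellated $R_h$-patches with $R_h\to\infty$. In any mesh family with this connectivity, quasi-uniformity shows that such a patch contains all triangles meeting a ball of radius $r=\min\{cR_hh,r_0\}$ about its central vertex. Regard the function $\zeta_h$ of Lemma 2(c) as constant in time. Then $\mathbf R_{\theta,h}(\zeta_h)\le Cr^{-2}$ and $\|\zeta_h\|^2_{\mathcal V}\ge ch^{-2}$. Since $h/r\to0$, statement 3 fails.

$(1\Rightarrow2)$ *Step 1: finitely many polynomial identities.* Take $\Lambda$ from Proposition 2 with $\varrho=\kappa^2/4$, and set $\ell=2h/\kappa$. For a vertex $o$, map the triangles meeting $B(\mathbf x_o,2(\Lambda+1)\ell)$ to the plane by $\mathbf x\mapsto\pi_o(\mathbf x-\mathbf x_o)/\ell$. The image covers $B_{\Lambda+1}$. Its triangles have diameter at most $1/2$ and inradius at least $\kappa^2/3$.

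Every sufficiently close generic placement $\boldsymbol\xi^*$ of its vertices thus satisfies the assumptions of Proposition 2. Fix one, and let $I_o$ be the set of its vertices in $B_\Lambda$. For $j\sim o$, the linear form $u\mapsto u_j-u_o$ vanishes on the common kernel of the forms $\mathbf b_i(\boldsymbol\xi^*,\cdot)$, $i\in I_o$. It is therefore a combination of their components with coefficients in $\mathbb Q(\boldsymbol\xi^*)$. Clearing denominators gives polynomials $q_o\not\equiv0$ and $\mathbf c_{ij}$ such that

$$q_o(\boldsymbol\xi)\,(u_j-u_o)=\sum_{i\in I_o}\mathbf c_{ij}(\boldsymbol\xi)\cdot\mathbf b_i(\boldsymbol\xi,u)\qquad\text{for all }u\text{ and all }j\sim o.\tag{12}$$

This identity holds at $\boldsymbol\xi^*$ and hence, by algebraic independence, for all $\boldsymbol\xi$. It depends only on the oriented combinatorial type of the patch with $o$ and $I_o$ marked. The patches have boundedly many vertices, so there are finitely many types. We fix one identity for each type.

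*Step 2: choice of the displacements.* We may assume that $\varepsilon$ is small. Displacements of size at most $\varepsilon h$ then produce another mesh family, since their piecewise affine interpolant has Lipschitz constant $O(\varepsilon)$.

Choose the new vertices $\widetilde{\mathbf x}_j$ independently and uniformly in $\Gamma_H\cap B(\mathbf x_j,\varepsilon h)$. For the patch at $o$, the points $\boldsymbol\xi^o_j=\pi_o(\widetilde{\mathbf x}_j-\mathbf x_o)/\ell$ are independent, lie in a fixed disc, and have densities bounded by $C\varepsilon^{-2}$. The zero set of a nonzero polynomial has measure zero, and only finitely many polynomials occur. The probability of the event

$$E_o=\{|q_o(\boldsymbol\xi^o)|<\tau\}$$

therefore tends to zero as $\tau\to0$, uniformly in $o$ and $h$.

Each patch shares vertices with at most $M$ others, where $M$ is independent of $h$. Thus $E_o$ is mutually independent of all but at most $M$ other events. The local lemma [6] states that, if all these events have probability at most $1/(4M)$, then with positive probability none occurs. We obtain $\tau>0$, independent of $h$, and displacements with $|q_o(\boldsymbol\xi^o)|\ge\tau$ for every $o$.

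*Step 3: the estimate.* On the displaced mesh, (4) and (5) give

$$|\mathbf b_i(\boldsymbol\xi^o,u)|=\ell^{-1}|\mathbf n(\mathbf x_o)\times\mathbf b_i(\widetilde{\mathbf x},u)|\le C\big(h^{-1}|\mathbf g_i(u)|+h\operatorname{osc}_i(u)\big)\qquad\text{for }i\in I_o.$$

The coefficients $\mathbf c_{ij}(\boldsymbol\xi^o)$ are uniformly bounded. We insert this estimate in (12), square, and sum over $o$. By the bounded overlap of the patches and (3),

$$\tau^2\|\nabla_hu\|^2\le C\|\mathcal D_hu\|^2+Ch^2\|\nabla_hu\|^2.$$

For small $h$ the last term is absorbed, which proves (1). ∎

The combinatorial condition can be enforced with very few additional vertices.

**Corollary 1 (Mesh repair).** Let $d=3$ and $\varepsilon>0$. Every mesh family can be made stable by inserting one vertex into each of at most a fraction $\varepsilon$ of its triangles and then moving vertices by at most $\varepsilon h$.

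*Proof.* Select a maximal set of triangles at mutual graph distance at least $R$. Their graph neighbourhoods of radius $R/3$ are disjoint, so the selected fraction is $O(1/R)$. Fix $R$ so that this fraction is at most $\varepsilon$.

If a selected triangle has a vertex of even degree, split the triangle into three at its projected barycentre. That vertex and the new one then span an odd edge. Otherwise the triangle already has an odd edge. By maximality, every vertex is now within distance $R+3$ of both ends of an odd edge. Lemma 1(b) and Theorem 1 complete the proof. ∎

**Remark 1.** The displacements in Theorem 1 cannot be omitted. Take a family with odd edges at bounded distance from every vertex, as just constructed, and form its red refinement. The ends of a coarse odd edge keep their degrees and would have to be centres of any stellation around them. Among the six neighbours of the midpoint they are opposite, so centres and non-centres cannot alternate there. The refined family is thus nowhere stellated, but it is unstable by Lemma 2(b).

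**Remark 2.** The proofs apply to the flat two-dimensional torus, where the error term in (5) vanishes. For a pressure $q\in P_1(\mathcal T_h)$ on a stable family, the test velocity $-\mathcal D_hq$ and an inverse estimate give

$$\sup_{\mathbf v\in P_1(\mathcal T_h)^2}\frac{(\operatorname{div}\mathbf v,q)}{\|\mathbf v\|_{H^1}}\ge ch\|\nabla q\|.$$

By Verfürth's argument [17] (see also [3]), this implies the uniform inf-sup condition for pressures of mean zero. Conversely, the functions of Lemma 2(c) violate that condition. Their projections onto piecewise constants have norm $O(h/r)$, and $\operatorname{div}\mathbf v$ is piecewise constant. Hence the unstabilized periodic $P_1$–$P_1$ pair can be made uniformly inf-sup stable by small vertex displacements if and only if the family is nowhere stellated.

## 5 Convergence

We return to the minimizers of the computed energy. Assume that $z_h\to z$ in $L^2$. For the electrode misfit, assume also that the torso is meshed as in [12], following [8], with $\mathcal T_h$ as its inner boundary. We use three facts from [12, Lemmas 1 and 3 and the proof of Theorem 2]. Their statements on the data term are immediate for denoising.

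- If $v_h\in\mathcal V_h$ and $v_h\rightharpoonup v$ in $\mathcal V$, then $\widetilde L_{h,l}[v_h]\rightharpoonup L_l[v]$ in $L^2$ and $\mathcal G(v,z)\le\liminf\mathcal G_h(v_h,z_h)$.
- If $v_h\to v$ in $\mathcal V$, then $\widetilde L_{h,l}[v_h]\to L_l[v]$ in $L^2$ and $\mathcal G_h(v_h,z_h)\to\mathcal G(v,z)$.
- Every $v\in\mathcal V$ is the strong limit of a sequence $v_h\in\mathcal V_h$.

**Theorem 2 (Convergence of minimizers).** For the convex model on a stable mesh family, the minimizers $u_h$ of $\mathbf J_h$ converge strongly in $\mathcal V$ to the minimizer $u$ of $\mathcal J$. This holds for both data terms.

*Proof.* Both energies are continuous and strongly convex, so their minimizers exist and are unique. We first estimate the lumping error. Let $\mathbf y_h=\sum_a\psi_a\mathbf y_a\in\mathcal V_h^{d+2}$, with the space–time hat functions $\psi_a$. Convexity of $\phi_l$ and the Lipschitz continuity of its gradient give

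$$0\le\mathcal I_h\phi_l(\mathbf y_h)-\phi_l(\mathbf y_h)\le C\sum_a\psi_a|\mathbf y_a-\mathbf y_h|^2.\tag{13}$$

By scaling to the reference element, the integral of the right-hand side is at most $C\|\mathbf y_h-\Pi_h\mathbf y_h\|^2$, where $\Pi_h$ takes means on space–time elements. This tends to zero whenever $\mathbf y_h$ converges strongly in $L^2$.

Choose $w_h\in\mathcal V_h$ with $w_h\to u$ in $\mathcal V$. By (13) and the quadratic growth of $\phi_l$, we have $\mathbf J_h(w_h)\to\mathcal J(u)$. Since $\mathbf J_h(u_h)\le\mathbf J_h(w_h)$, (1) and (2) show that $(u_h)_h$ is bounded in $\mathcal V$.

Along any subsequence with a weak limit $\bar u$, the left inequality in (13) and convexity yield $\liminf\mathbf J_h(u_h)\ge\mathcal J(\bar u)\ge\mathcal J(u)$. Hence $\mathbf J_h(w_h)-\mathbf J_h(u_h)\to0$. Since $\phi_l-\frac{\epsilon_\omega}2|\cdot|^2$ is convex and $u_h$ is the minimizer,

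$$\|w_h-u_h\|^2+\|\mathcal D_h(w_h-u_h)\|^2\le C\big(\mathbf J_h(w_h)-\mathbf J_h(u_h)\big)\longrightarrow0.$$

A second application of (1) gives $\|w_h-u_h\|_{\mathcal V}\to0$. ∎

Without stability, even weak convergence in $\mathcal V$ can fail.

**Theorem 3 (Divergence of minimizers).** Let one of the cases of Lemma 2 hold with $r$ independent of $h$. This includes every mesh family for $d=2$ and every red refinement for $d=3$. Then there are denoising data $z_h\in\mathcal V_h$ with $\|z_h\|_\infty\to0$ such that, for the convex and the nonconvex model, all minimizers of $\mathbf J_h$ satisfy

$$\|u_h\|_{\mathcal V}\ge ch^{-1/2}.$$

*Proof.* Let $z_h=h^{1/2}\zeta_h$, constant in time. Then $\|z_h\|_\infty\le Ch^{1/2}$ and $\|z_h\|^2\simeq h$. By (2) and (6), for a sufficiently small fixed $\alpha>0$,

$$\mathbf J_h(\alpha z_h)\le\big(\tfrac12(1-\alpha)^2+C\alpha^2\big)\|z_h\|^2\le\big(\tfrac12-c\big)\|z_h\|^2.$$

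On the other hand, $\mathbf J_h(u_h)\ge\frac12\|z_h\|^2-(z_h,u_h)$. Minimality and (6) therefore give

$$ch\le(z_h,u_h)\le Ch^{3/2}\|u_h\|_{\mathcal V}.\qquad∎$$

For the same data, the minimizers obtained with the convex regularizer analysed in [12] tend to zero in $\mathcal V$. That regularizer is uniformly coercive, and the energy at zero is $O(h)$.

## 6 Conclusion

We characterized the quasi-uniform surface meshes on which the projected gradient controls the full gradient after arbitrarily small vertex displacements. Large stellated patches are the only obstruction, and a sparse insertion of vertices removes them. On the resulting meshes, the minimizers of the convex energy computed in [12] converge strongly. On curves and on red refinements, the unprojected quadratic term in the analysed energy cannot be dropped without losing uniform coercivity.

The results have some limits. The stability constant is not explicit, and Theorem 1 provides suitable displacements without asserting that independent random ones suffice. Theorem 3 concerns worst-case denoising data and the norm of $\mathcal V$; we do not claim divergence for the electrode misfit. Strongly graded meshes and domains with boundary are not covered.
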